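\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\rx}{\mathrm{x}}
\newcommand{\rp}{\mathrm{p}}
\newcommand{\ol}{\overline}
\newcommand{\ul}{\underline}

\title{A short proof of the error bound for moving horizon state and
parameter estimation with an excitation-dependent prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the error bound of Schiller and
M\"uller for moving horizon estimation of the states and constant parameters of
nonlinear discrete-time systems. The estimator and the hypotheses are theirs:
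the states are exponentially detectable, the cost weights are compatible with
the detectability and excitation inequalities, the horizon is long enough, and
the parameter prior is updated only when the excitation inequality holds.
Nothing is assumed about how often this happens. We track two error quantities.
Up to disturbances, they are at worst averaged when the prior is kept, and
contracted when it is updated. The bound then follows from one induction, with
smaller constants than in the original statement. If the gaps between updates
are uniformly bounded, robust exponential stability follows.
\end{abstract}

\section{Introduction}

Estimating the parameters of a nonlinear system together with its states is
difficult when the data carry little information about the parameters over long
periods. In such periods, noise can make the parameter estimate drift, which may
later spoil the state estimate as well, see \cite[Sec.~III]{MKZ}. Error bounds
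that do not presuppose persistent excitation are therefore of interest. This
paper simplifies the proof of one such bound for moving horizon estimation
(MHE).

For known models, robust stability of MHE is obtained from incremental
input/output-to-state stability (i-IOSS), see, e.g., \cite{AR,KM,Lyap}. The
argument in \cite{Lyap} is particularly short: comparing the optimal cost with
the cost of the true trajectory gives a scalar contraction over one horizon,
which is then iterated. For unknown parameters, lack of excitation is handled by
regularization in \cite{SJ}. In \cite{MKZ}, the parameter prior is kept
constant, which yields practical stability of the state estimate. Schiller and
M\"uller \cite{SM} instead update the prior on excited horizons and keep it
otherwise. Their main result \cite[Th.~6]{SM} bounds the state and parameter
error for every pattern of excited horizons. A related bound for localization
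and mapping is given in \cite{SLAM}; there, the state is estimated independently
of the unknown landmarks, so the two errors are coupled in one direction only.

The proof in \cite{SM} is the only proof of their theorem known to
us.\footnote{An extension to time-varying parameters appears in \cite{SMtv}; we
have not examined its proof. Numbers of results and equations in \cite{SM} refer
to the extended version.} It rests on two Lyapunov function candidates and two
separately proved lemmas. Its five parts treat the final run of unexcited
horizons, a run between two excited horizons, the recursion over all runs, the
initial interval, and the assembly of these pieces.

\medskip\noindent\textit{Contribution:}
We prove \cite[Th.~6]{SM} under its original hypotheses, namely state
detectability, compatible cost weights and the same conditions on the horizon
length (Theorem~\ref{thm:main}). The simplification comes from the choice of
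variables. We follow the sum of the estimation error and the prior error,
together with a multiple of the prior error. Over an unexcited horizon, each of
the two is bounded by a convex combination of their previous values, plus a
disturbance term. A common upper bound therefore survives any number of such
horizons. As a result, the claimed bound can be verified one horizon at a time,
and a single induction replaces the five parts with their nested recursions. The
required one-horizon estimates (Lemma~\ref{lem:step}) are all derived from one
cost comparison. No result of \cite{SM} or of any other paper is used in the
proofs.

Two ingredients are borrowed. The cost comparison is the technique of
\cite[Prop.~1, Th.~1]{Lyap}, and the estimates we draw from it are essentially
those of \cite[Lemmas~4 and~5]{SM}, which we prove jointly and rewrite in the
new variables. Controlling a positive system through the maximum of suitably
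scaled components is the classical idea of max-separable Lyapunov functions,
cf.~\cite{DIRR} and \cite[Sec.~1.2]{Rueffer}.

\medskip\noindent\textit{Notation:}
We write $\mathbb{I}_{\geq a}$ and $\mathbb{I}_{[a,b]}$ for the integers in
$[a,\infty)$ and $[a,b]$. All weighting matrices are symmetric, $\preceq$ is the
semidefinite order, and $\|v\|_A^2=v^\top Av$. For $A,B\succ0$, the number
$\ol\lambda(A,B)$ is the largest generalized eigenvalue, that is, the least
$\lambda$ with $A\preceq\lambda B$. Empty sums and maxima are zero, and $0^0=1$.

\section{Problem setup and preliminaries}

The setting is that of \cite{SM}. The system is
\begin{equation}\label{eq:sys}
x_{t+1}=f(x_t,u_t,w_t,p),\qquad y_t=h(x_t,u_t,w_t,p),
\qquad t\in\mathbb{I}_{\geq0},
\end{equation}
with continuous $f$ and $h$, state $x_t$, known input $u_t$, measured output
$y_t$, unknown disturbance $w_t$ and unknown constant parameter $p$. Given
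closed subsets $\mathbb{X},\mathbb{U},\mathbb{W},\mathbb{P}$ of the respective
Euclidean spaces, let
\[
\mathbb{Z}:=\{(x,u,w,p)\in
\mathbb{X}\times\mathbb{U}\times\mathbb{W}\times\mathbb{P}:
f(x,u,w,p)\in\mathbb{X}\}.
\]
A trajectory of \eqref{eq:sys} is \emph{admissible} if
$(x_t,u_t,w_t,p)\in\mathbb{Z}$ at each of its steps. Throughout, the true
trajectory is admissible.

\begin{assum}[State detectability]\label{ass:ioss}
There are $U:\mathbb{X}\times\mathbb{X}\to\mathbb{R}_{\geq0}$, matrices
$\ul U,\ol U,S_\rx,Q_\rx,R_\rx\succ0$ and $\eta_\rx\in[0,1)$ with
\begin{gather}
\|x-\tilde x\|_{\ul U}^2\leq U(x,\tilde x)\leq\|x-\tilde x\|_{\ol U}^2,
\label{eq:sandwich}\\
U(f(z),f(\tilde z))\leq\eta_\rx U(x,\tilde x)+\|p-\tilde p\|_{S_\rx}^2
+\|w-\tilde w\|_{Q_\rx}^2+\|h(z)-h(\tilde z)\|_{R_\rx}^2
\label{eq:dissip}
\end{gather}
for all $x,\tilde x\in\mathbb{X}$ and all $z=(x,u,w,p)$,
$\tilde z=(\tilde x,u,\tilde w,\tilde p)$ in $\mathbb{Z}$, respectively.
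\end{assum}

Fix also $S_\rp,P_\rp,Q_\rp,R_\rp\succ0$ and $\eta_\rp\in[0,1)$, and put
$P_\rx:=\ol U$ and $\tilde\eta:=\max\{\eta_\rx,\eta_\rp\}$. Consider two
admissible trajectories of length $s$ with the same input. Let $\Delta x$ and
$\Delta p$ be the differences of their initial states and of their parameters.
Let $\Delta w_r$ and $\Delta y_r$ be the differences of their disturbances and
outputs $r$ steps before the final time. With this pair we associate the numbers
\begin{equation}\label{eq:E}
E_i:=\eta_i^s\|\Delta x\|_{P_i}^2+\sum_{r=1}^s\eta_i^{r-1}
\big(\|\Delta w_r\|_{Q_i}^2+\|\Delta y_r\|_{R_i}^2\big),
\qquad i\in\{\rx,\rp\}.
\end{equation}

\begin{defn}[Excited trajectory pairs]\label{def:exc}
The set $\mathbb{E}_s$ consists of those pairs of length $s$ for which
$\|\Delta p\|_{S_\rp}^2\leq E_\rp$.
\end{defn}

\section{Moving horizon estimation with an excitation-dependent prior}

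\subsection{Design}\label{sec:design}

We recall the estimator of \cite[Sec.~3.1]{SM}. Choose a horizon length
$N\in\mathbb{I}_{\geq1}$ and initial guesses $\hat x_0\in\mathbb{X}$ and
$\bar p_0=\hat p_0\in\mathbb{P}$. At time $t$, let $N_t:=\min\{t,N\}$ and
$\tau:=t-N_t$. The estimator minimizes
\begin{equation}\label{eq:cost}
\begin{split}
J_t={}&\gamma(N_t)\|\hat x_{\tau|t}-\hat x_\tau\|_{W_\tau}^2
+\eta_1^{N_t}\|\hat p_{|t}-\bar p_\tau\|_{V_\tau}^2\\
&+\sum_{r=1}^{N_t}\eta_2^{r-1}\big(\|\hat w_{t-r|t}\|_{Q_{t-r}}^2
+\|\hat y_{t-r|t}-y_{t-r}\|_{R_{t-r}}^2\big)
\end{split}
\end{equation}
over all admissible trajectories from time $\tau$ to time $t$ with input
$u_\tau,\dots,u_{t-1}$. Here, $\hat x_{\cdot|t}$, $\hat w_{\cdot|t}$,
$\hat y_{\cdot|t}$ and $\hat p_{|t}$ are the states, disturbances, outputs and
parameter of the trajectory. Any minimizer may be selected; we mark it by a
star. The estimates are $\hat x_t:=\hat x^*_{t|t}\in\mathbb{X}$ and
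$\hat p_t:=\hat p^*_{|t}$, which for $t=0$ are the initial guesses.

Let $X_t$ be the pair formed by the minimizer and the true trajectory on this
window. We call $t$ an \emph{update time} if $t\geq N$ and
$X_t\in\mathbb{E}_N$. The parameter prior is
\begin{equation}\label{eq:prior}
\bar p_t:=\begin{cases}
\hat p_t,&\text{if $t$ is an update time},\\
\bar p_{t-N_t},&\text{otherwise}.
\end{cases}
\end{equation}
The condition $X_t\in\mathbb{E}_N$ involves the true trajectory. How to test it
online is a separate question, for which we refer to \cite[Sec.~4]{SM}.

\begin{assum}[Cost function]\label{ass:cost}
We have $\gamma(s)=\eta_\rx^s+\ol\lambda(P_\rp,\ol U)\eta_\rp^s$,
$\eta_1\in(\tilde\eta,1)$ and $\eta_2\in[\tilde\eta,1)$. For some
$\ol W,\ul V,\ol V,\ol Q,\ol R\succ0$ and all $t\in\mathbb{I}_{\geq0}$,
\begin{align*}
2\ol U&\preceq W_t\preceq\ol W,&
2S_\rp\preceq2\ul V&\preceq V_t\preceq\ol V,\\
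2(Q_\rx+Q_\rp)&\preceq Q_t\preceq\ol Q,&
R_\rx+R_\rp&\preceq R_t\preceq\ol R.
\end{align*}
\end{assum}

\subsection{Stability analysis}

We use the constants of \cite{SM}, abbreviating their $c_1(N)$ and $c_2(c,N)$ by
$c_1$ and $c_2$. With $\sigma:=\sum_{r=1}^N\eta_\rx^{r-1}$, they are
\begin{align*}
c_1&:=\sigma\ol\lambda(S_\rx,\ul V)+\ol\lambda(\ol V,\ul V),&
\rho&:=\max\big\{c_1\eta_1^{-N}(\eta_\rx^N+\gamma(N))
\ol\lambda(\ol W,\ul U),\ \eta_2^N\big\},\\
c&:=1+2c_1/(1-\rho),&
c_2&:=\sigma\ol\lambda(S_\rx,S_\rp)+c\,\ol\lambda(\ol V,S_\rp),\\
Q&:=2\max\{c_1\eta_1^{-N},c_2\}\,\ol Q,&
\mu&:=\max\big\{2c_2\gamma(N)\ol\lambda(\ol W,\ul U),\
c_2\eta_1^N\big\}^{1/N},
\end{align*}
as well as $\rho_N:=\rho^{1/N}$, $\bar\mu:=\max\{\mu,\rho_N\}$ and
$C_1:=c_1\eta_1^{-N}(2+\ol\lambda(P_\rp,\ol U))$. The conditions
\cite[(24)--(26)]{SM} on the horizon length say exactly that
\begin{equation}\label{eq:horizon}
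\rho<1\qquad\text{and}\qquad\mu<1.
\end{equation}
Note that $\eta_2\leq\rho_N\leq\bar\mu$. Since
$2S_\rp\preceq2\ul V\preceq\ol V$, we also have $c_1\geq2$ and
$c_2\geq c\geq2c_1+1$.

Disturbances enter through the discounted sums
$\Sigma_\nu(a,b):=\sum_{r=1}^{b-a}\nu^{r-1}\|w_{b-r}\|_Q^2$. These are
nondecreasing in $\nu\geq0$ and split as
\begin{equation}\label{eq:split}
\Sigma_\nu(a,t)=\nu^{t-\tau}\Sigma_\nu(a,\tau)+\Sigma_\nu(\tau,t),
\qquad a\leq\tau\leq t.
\end{equation}
The quantity to be bounded, denoted by $\Gamma_1$ in \cite{SM}, is
\[
\Gamma_t:=U(\hat x_t,x_t)+\|\hat p_t-p\|_{V_t}^2 .
\]
We introduce the prior error, the total error and the disturbance on the current
window:
\[
b_t:=\|\bar p_t-p\|_{\ol V}^2,\qquad
g_t:=\Gamma_t+b_t,\qquad
d_t:=\Sigma_{\eta_2}(t-N_t,t).
\]
The next lemma describes how the pair $(g_t,cb_t)$ changes over one horizon. It
is proved in Appendix~\ref{sec:app}.

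\begin{lem}\label{lem:step}
Under Assumptions~\ref{ass:ioss} and~\ref{ass:cost} and
condition~\eqref{eq:horizon}, the following holds.
\begin{enumerate}[(a)]
\item If $t<N$, then $b_t=b_0$ and
$g_t\leq C_1\tilde\eta^t\|\hat x_0-x_0\|_{\ol W}^2+cb_0+d_t$.
\item If $t\geq N$ is not an update time, then $b_t=b_{t-N}$ and
$g_t\leq\rho\,g_{t-N}+(1-\rho)\,cb_{t-N}+d_t$.
\item If $t$ is an update time, then $\max\{g_t,cb_t\}\leq\mu^Ng_{t-N}+d_t$.
\end{enumerate}
\end{lem}

Given $t$, let $l\in\mathbb{I}_{[0,N-1]}$ be its remainder modulo $N$. Let
$t_1>\dots>t_k$ be the update times among $t,t-N,t-2N,\dots$, and set
$t_{k+1}:=l$. The case $k=0$, in which $t_1=l$, is allowed. We call
$(t_1,\dots,t_{k+1})$ the \emph{list} of $t$.

\begin{thm}\label{thm:main}
Suppose that Assumptions~\ref{ass:ioss} and~\ref{ass:cost} and
condition~\eqref{eq:horizon} hold. For every admissible true trajectory, all
$\hat x_0\in\mathbb{X}$, $\hat p_0\in\mathbb{P}$ and all
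$t\in\mathbb{I}_{\geq0}$, the estimator of Section~\ref{sec:design} satisfies
\begin{equation}\label{eq:main}
\Gamma_t\leq F_t+D_t,
\end{equation}
where $D_t:=\Sigma_{\rho_N}(t_1,t)$ and
\[
F_t:=\mu^{kN}\Big(C_1\tilde\eta^l\|\hat x_0-x_0\|_{\ol W}^2
+c\|\hat p_0-p\|_{\ol V}^2+\Sigma_{\eta_2}(0,l)\Big)
+\sum_{m=1}^k\mu^{(m-1)N}\Sigma_{\bar\mu}(t_{m+1},t_m).
\]
In particular, with $C_0:=c\,\ol\lambda(\ol V,\ul V)$ and
$C_2:=(2c_1+\ol\lambda(\ol V,\ul V)^{-1})\eta_1^{-N}$,
\begin{equation}\label{eq:orig}
\begin{split}
\frac{\Gamma_t}{C_0}\leq{}&
\mu^{kN}\Big(C_1\tilde\eta^l\|\hat x_0-x_0\|_{\ol W}^2
+C_2\eta_1^l\|\hat p_0-p\|_{\ol V}^2+\Sigma_{\eta_2}(0,l)\Big)\\
&+\Sigma_{\rho_N}(t_1,t)
+\sum_{m=1}^k\mu^{(m-1)N}\Sigma_{\bar\mu}(t_{m+1},t_m).
\end{split}
\end{equation}
\end{thm}

Two comments relate this statement to the original one.
\begin{enumerate}[(1)]
\item Inequality \eqref{eq:orig} is \cite[Th.~6, (28)]{SM}, term by term. The
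counters used there are given by $jN=t-t_1$ and $(i_m+1)N=t_m-t_{m+1}$, so that
$t-jN-\sum_{q=1}^{m-1}(i_q+1)N=t_m$.
\item Since $C_0\geq10$ and $C_0C_2\eta_1^l\geq9c$, the bound on $\Gamma_t$ in
\eqref{eq:main} is at most one ninth of that in \eqref{eq:orig}. For the
disturbances from time $l$ onward, the factor $C_0$ is already absent from the
intermediate estimates \cite[(35), (40)]{SM}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show by induction on $t$ that
\begin{equation}\label{eq:inv}
g_t\leq F_t+D_t\qquad\text{and}\qquad cb_t\leq F_t .
\end{equation}
For $t<N$, we have $k=0$ and $l=t$, so \eqref{eq:inv} follows from
Lemma~\ref{lem:step}(a). Now let $t\geq N$, and assume \eqref{eq:inv} at
$\tau=t-N$.

If $t$ is not an update time, then $t$ and $\tau$ have the same list. Hence
$F_t=F_\tau$, and $D_t\geq\rho D_\tau+d_t$ by \eqref{eq:split} and
$\rho_N\geq\eta_2$. Lemma~\ref{lem:step}(b) gives $cb_t=cb_\tau\leq F_t$ and
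\[
g_t\leq\rho(F_\tau+D_\tau)+(1-\rho)F_\tau+d_t\leq F_t+D_t .
\]

If $t$ is an update time, then $t_1=t$ and the list of $\tau$ is
$(t_2,\dots,t_{k+1})$. In particular, $D_\tau=\Sigma_{\rho_N}(t_2,\tau)$. By
\eqref{eq:split}, $\bar\mu\geq\max\{\mu,\rho_N,\eta_2\}$ and
Lemma~\ref{lem:step}(c),
\[
F_t=\mu^NF_\tau+\Sigma_{\bar\mu}(t_2,t)
\geq\mu^N(F_\tau+D_\tau)+d_t
\geq\mu^Ng_\tau+d_t
\geq\max\{g_t,cb_t\}.
\]
This completes the induction. Now \eqref{eq:main} follows from
$\Gamma_t\leq g_t$, and \eqref{eq:orig} from $C_0\geq c\geq1$ and
$C_2\eta_1^l\geq1$.
\end{proof}

\begin{rem}
Without disturbances, parts (b) and (c) of Lemma~\ref{lem:step} bound the
evolution of $(g,cb)^\top$ by the matrices
\[
\begin{bmatrix}\rho&1-\rho\\0&1\end{bmatrix}
\qquad\text{and}\qquad
\mu^N\begin{bmatrix}1&0\\1&0\end{bmatrix}.
\]
Their row sums are $1$ and $\mu^N$, so $\max\{g,cb\}$ does not increase in
either case. In contrast, if $g<cb$, the first matrix increases every positively
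weighted sum of the two components. This explains the difference from
\cite{SM}, where the candidate $\Gamma_2$ is a weighted sum of the state and
parameter errors and is compared only across entire runs of unexcited horizons.
\end{rem}

\subsection{Special case: bounded gaps between updates}

For completeness, we deduce the exponential stability statement
\cite[Cor.~8]{SM}. Let $e_t$ be the vector obtained by stacking $\hat x_t-x_t$
and $\hat p_t-p$.

\begin{cor}\label{cor:rges}
In the setting of Theorem~\ref{thm:main}, suppose that for some $\kappa\geq0$
the list of every $t\in\mathbb{I}_{\geq0}$ satisfies $t-t_1\leq\kappa N$. Let
$\nu:=\bar\mu^{1/(\kappa+1)}\in(0,1)$. Then
\[
\|e_t\|\leq\max\Big\{K_1\nu^{t/2}\|e_0\|,\
K_2\max_{r\in\mathbb{I}_{[1,t]}}\nu^{(r-1)/4}\|w_{t-r}\|\Big\},
\qquad t\in\mathbb{I}_{\geq0},
\]
where $K_1,K_2$ depend only on $\kappa$, $N$ and the fixed matrices and discount
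factors above.
\end{cor}

\begin{proof}
For $m\in\mathbb{I}_{[1,k]}$, the hypothesis at time $t_m-N$ gives
$t_m-t_{m+1}\leq(\kappa+1)N$. Hence $t-t_m\leq m(\kappa+1)N$ and
$t\leq(k+1)(\kappa+1)N$, so that
$\mu^{(m-1)N}\leq\bar\mu^{-N}\nu^{t-t_m}$ and $\mu^{kN}\leq\bar\mu^{-N}\nu^t$.
Inserting this into \eqref{eq:main} and using $\bar\mu\leq\nu$ and
\eqref{eq:split}, we get
\[
\bar\mu^N\Gamma_t\leq
\nu^t\big(C_1\|\hat x_0-x_0\|_{\ol W}^2+c\|\hat p_0-p\|_{\ol V}^2\big)
+\Sigma_\nu(0,t).
\]
The last term is at most
$(1-\sqrt\nu)^{-1}\max_{r\in\mathbb{I}_{[1,t]}}\nu^{(r-1)/2}\|w_{t-r}\|_Q^2$,
and $\Gamma_t\geq\|\hat x_t-x_t\|_{\ul U}^2+\|\hat p_t-p\|_{\ul V}^2$. It
remains to bound the sum of the two terms by twice their maximum and to take
square roots.
\end{proof}

\section{Conclusion}

Under the detectability, cost and horizon conditions of \cite{SM}, the error
bound for their estimator follows from one cost comparison and one induction.
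The reason is that, in the variables $(g,cb)$, an unexcited horizon acts as an
averaging step. The same argument gives smaller constants.

\appendix
\section{Proof of Lemma~\ref{lem:step}}\label{sec:app}

Fix $t$, and let $s:=N_t$ and $\tau:=t-s$. The differences $\Delta$ and the
numbers $E_\rx,E_\rp$ from \eqref{eq:E} refer to the pair $X_t$. Write
$U_t:=U(\hat x_t,x_t)$ and
\[
\xi:=\|\hat x_\tau-x_\tau\|_{\ol W}^2,\qquad
\pi:=\|\hat p_t-\bar p_\tau\|_{V_\tau}^2,\qquad
\omega:=\sum_{r=1}^s\eta_2^{r-1}\|w_{t-r}\|_{\ol Q}^2 .
\]
Then $d_t=2\max\{c_1\eta_1^{-N},c_2\}\,\omega$, and
$\xi\leq\ol\lambda(\ol W,\ul U)U_\tau$ by \eqref{eq:sandwich}. Applying
\eqref{eq:dissip} along the $s$ steps of $X_t$, and then \eqref{eq:sandwich},
gives
\begin{equation}\label{eq:det}
U_t\leq E_\rx+\sigma\|\Delta p\|_{S_\rx}^2 .
\end{equation}
We will use the elementary inequality
\begin{equation}\label{eq:young}
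\|v-v'\|_A^2\leq\|v\|_B^2+\|v'\|_{B'}^2
\qquad\text{whenever }0\prec2A\preceq B\preceq B'.
\end{equation}

\medskip\noindent\textbf{Cost comparison.}
Let $\theta\in\{0,1\}$, and put $\gamma_0:=\eta_\rx^s$ and
$\gamma_1:=\gamma(s)\geq\gamma_0$. By Assumption~\ref{ass:cost}, the weights of
$\Delta x$, $\Delta w_r$ and $\Delta y_r$ in $E_\rx+\theta E_\rp$ are at most
$\gamma_\theta\ol U$, $\eta_2^{r-1}(Q_\rx+Q_\rp)$ and $\eta_2^{r-1}R_{t-r}$,
respectively. Apply \eqref{eq:young} to
$\Delta x=(\hat x^*_{\tau|t}-\hat x_\tau)-(x_\tau-\hat x_\tau)$ with
$(B,B')=(W_\tau,\ol W)$, and to $\Delta w_r=\hat w^*_{t-r|t}-w_{t-r}$ with
$(B,B')=(Q_{t-r},\ol Q)$. Comparing term by term with the optimal cost $J_t^*$,
we obtain
\begin{equation}\label{eq:key}
E_\rx+\theta E_\rp+\eta_1^s\pi
\leq J_t^*+\gamma_\theta\xi+\omega
\leq(\gamma_\theta+\gamma(s))\xi+\eta_1^sb_\tau+2\omega .
\end{equation}
The second inequality holds because the true trajectory is feasible and has cost
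at most $\gamma(s)\xi+\eta_1^sb_\tau+\omega$.

\medskip\noindent\textbf{Parts (a) and (b).}
Here $b_t=b_\tau$ by \eqref{eq:prior}. We have
$\sigma S_\rx+V_t\preceq c_1\ul V$, and $\|\Delta p\|_{\ul V}^2\leq\pi+b_\tau$
by \eqref{eq:young}. Thus \eqref{eq:det}, $c_1\eta_1^{-s}\geq1$ and
\eqref{eq:key} with $\theta=0$ yield
\begin{align*}
g_t\leq E_\rx+c_1(\pi+b_\tau)+b_\tau
&\leq c_1\eta_1^{-s}(E_\rx+\eta_1^s\pi)+(c_1+1)b_\tau\\
&\leq c_1\eta_1^{-N}(\eta_\rx^s+\gamma(s))\xi+(2c_1+1)b_\tau+d_t .
\end{align*}
If $t<N$, then $s=t$ and $\tau=0$. The first term is at most
$C_1\tilde\eta^t\xi$, and $2c_1+1\leq c$, which gives~(a). If $t\geq N$, the
first term is at most $\rho U_\tau$. Since $2c_1+1=\rho+(1-\rho)c$ and
$U_\tau+b_\tau\leq g_\tau$, this gives~(b).

\medskip\noindent\textbf{Part (c).}
Here $s=N$ and $b_t=\|\Delta p\|_{\ol V}^2$ by \eqref{eq:prior}, so
$g_t\leq U_t+2b_t$. We use, in this order, $c\geq2$; \eqref{eq:det} with
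$\sigma S_\rx+c\ol V\preceq c_2S_\rp$; Definition~\ref{def:exc} with $c_2\geq1$;
\eqref{eq:key} with $\theta=1$; and the definition of $\mu$:
\begin{align*}
\max\{g_t,cb_t\}&\leq U_t+cb_t
\leq E_\rx+c_2\|\Delta p\|_{S_\rp}^2
\leq c_2(E_\rx+E_\rp)\\
&\leq2c_2\gamma(N)\xi+c_2\eta_1^Nb_\tau+d_t
\leq\mu^N(U_\tau+b_\tau)+d_t .
\end{align*}
Since $U_\tau+b_\tau\leq g_\tau$, this gives~(c). \qed

\end{document}
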